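# Mode Thresholds for Simultaneous Updating of Mass and Stiffness Matrices with a Common Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract:** The number of measured modes that can be imposed when the mass and stiffness matrices of an undamped finite element model are updated together is studied. The two matrices are assumed to share a connected sparsity pattern, as is usual with consistent masses. Let $w$ be the largest number of nonzero entries in a row, and suppose that the order of the matrices exceeds $w$. We prove that any $w+1$ exact eigenpairs determine almost every model up to a scalar factor, and that almost every perturbation of these mode shapes forces both updated matrices to be zero. If every row has $w$ nonzero entries, the threshold is sharp: almost every model absorbs all sufficiently small errors in any $w$ eigenpairs. For sufficiently large rectangular meshes in $r$ dimensions, with $b$ fully coupled degrees of freedom per node, almost every model absorbs errors in exactly $(2^{r+1}-1)b$ modes, while exactly $3^rb+1$ modes are needed to determine it.

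**Key words:** model updating; optimal matrix pencil approximation; sparsity pattern; identifiability; Cauchy matrix

## 0 Introduction

The free vibration of an undamped structure with $n$ degrees of freedom is described by a mass matrix $M$ and a stiffness matrix $K$. A vibration test supplies $m\le n$ squared frequencies $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and mode shapes $X=[x_1,\dots,x_m]$. Direct updating methods[1] replace the analytical matrices $M_a,K_a$ by nearby matrices satisfying

$$KX=MX\Lambda \tag{1}$$

Kabe[2] required the updated stiffness matrix to keep its connectivity, and Yuan and Dai[3] imposed sparsity and semidefiniteness on both matrices. Dai and Wang[4] gave a proximal point-like method for the problem

$$\begin{aligned}&\min\ \tfrac12\|[M,K]-[M_a,K_a]\|_{\mathrm F}^2\\ &\text{s.t. } KX=MX\Lambda,\quad M^{\mathrm T}=M\ge0,\quad K^{\mathrm T}=K\ge0\\ &\qquad M,\ K\text{ keep the zero entries of }M_a,\ K_a\end{aligned} \tag{2}$$

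The feasible region is a closed convex cone, so the problem (2) has a unique solution. However, the cone may consist of the origin alone. The tests in Ref.[4] use eigenpairs computed from a model with the required pattern, whereas measured modes contain errors. This raises two questions. How many inexact modes can a given pattern reproduce? Are that many modes enough to determine the structure?

Baruch[5] pointed out that modal data alone cannot identify both matrices. With information on the structure, reconstruction is possible. Ram and Gladwell[6] treated a finite element rod, and Ram and Elhay[7] recovered banded matrices from mass-normalized modes. For dense quadratic pencils, Chu et al.[8] studied the largest number of eigenpairs that can be prescribed. Dong et al.[9] treated general mass-spring connectivity by generating a system of inequalities for each structure and solving it numerically. Hassani Monfared and Lancaster[10] showed that distinct real eigenvalues can be prescribed on any graph, but did not prescribe eigenvectors.

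For a single sparse symmetric matrix, $KX=0$ is the stress equation of rigidity theory. The least number of generic columns forcing $K=0$ is the generic completion rank, studied by Gross and Sullivant[11] and Bernstein et al.[12]. It cannot be found by comparing the numbers of equations and unknowns, even for regular graphs. To our knowledge, sharp thresholds for the pencil equation (1) on arbitrary regular graphs or on multidimensional meshes have not been given.

The following notation is used. The matrices $M_a,K_a$ have nonzero diagonals and a common pattern, described by a connected graph $G$ on $V=\{1,\dots,n\}$, $n\ge2$. The set of neighbors of $i$ is $N(i)$, and $N[i]=N(i)\cup\{i\}$. The degrees $d_i=|N(i)|$ have minimum $\delta$ and maximum $\Delta$. Thus a row has at most $\Delta+1$ nonzero entries. The entries of $X$ are $x_{il}$ and its rows are $\xi_1,\dots,\xi_n$. "Almost every" refers to Lebesgue measure.

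In this paper, we show that $\Delta+2$ exact modes determine almost every model up to scale, while $\Delta+2$ inexact modes almost always give the solution $M=K=0$. On every regular graph both statements fail with one mode fewer. We also find the exact thresholds for absorption of errors and for identification on large rectangular meshes. The main tool is a choice of mode shapes for which Eq.(1) splits into independent interpolation problems, one at each vertex. These shapes have the Cauchy form familiar from eigenvectors of arrowhead matrices[13]. Generic ranks, infinitesimal motions and growth from a seed by vertex additions are ideas borrowed from rigidity theory[14-15].

Section 1 reduces the questions to the rank of a linear map. Section 2 treats general patterns, and Section 3 treats meshes with boundary. Section 4 gives examples, and Section 5 concludes.

## 1 Preliminaries

### 1.1 Reformulation of problem (2)

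Let $\mathcal P(G)$ be the space of symmetric pencils $P(\lambda)=K-\lambda M=(p_{ij}(\lambda))$ with $p_{ij}=0$ for $j\notin N[i]$. Then

$$\dim\mathcal P(G)=\sum_{i\in V}(d_i+2)$$

A *model* is a real pencil in $\mathcal P(G)$ with $M$ and $K$ positive definite. For data $D=(\Lambda,X)$, define

$$L_D(P)=KX-MX\Lambda=[P(\lambda_1)x_1,\dots,P(\lambda_m)x_m]$$

The data formed by any $m$ eigenpairs of a model are its *exact data*. We use two definitions, in which the condition must hold for almost every model $P_0$ and all its exact data $D_0$ with $m$ modes.

(1) $G$ *absorbs $m$ modes* if, for all real $D$ sufficiently close to $D_0$, $\ker L_D$ contains a model.

(2) $G$ is *identified by $m$ modes* if $\ker L_{D_0}$ consists of the multiples of $P_0$.

Complex pencils and data are allowed in the proofs. Let $\mathcal E(G)$ be the complex manifold of pairs $(P,D)$ such that $P\in\mathcal P(G)$ has $n$ distinct finite eigenvalues and $D$ consists of $m$ of them with corresponding eigenvectors. Let $\rho(G)$ be the maximum of $\operatorname{rank}L_D$ on $\mathcal E(G)$. The first lemma is a standard monodromy argument.

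**Lemma 1** $\mathcal E(G)$ is connected. For almost every model, all its exact data satisfy $\operatorname{rank}L_D=\rho(G)$.

**Proof** The pencils with $n$ distinct finite eigenvalues form the complement of a complex hypersurface, which is connected. Take $\mathrm{diag}(t_i-\lambda)$, with distinct $t_i$, as a base point. For an edge $ij$, setting $p_{ij}=p_{ji}=s$ replaces the eigenvalues $t_i,t_j$ by

$$\tfrac12(t_i+t_j)\pm\sqrt{\tfrac14(t_i-t_j)^2+s^2}$$

All eigenvalues remain distinct except at finitely many $s$. A loop that avoids these values and surrounds one branch point exchanges $t_i$ and $t_j$. Since $G$ is connected, these transpositions generate all permutations. Hence the covering formed by ordered choices of $m$ eigenvalues is connected. Choosing eigenvectors adds the connected fiber $(\mathbb C\setminus\{0\})^m$.

It follows that $\operatorname{rank}L_D=\rho(G)$ on a dense open subset of $\mathcal E(G)$. Almost every model has distinct eigenvalues. Near such a model, each choice of $m$ eigenpairs can be made holomorphic in $P$, and the scaling of eigenvectors does not affect the rank. For each choice, some minor of order $\rho(G)$ is therefore a nonzero holomorphic function of $P$. Its real zeros have measure zero. ∎

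**Lemma 2** If $\rho(G)=mn$, then $G$ absorbs $m$ or fewer modes. More precisely, for almost every model $P_0$ with exact data $D_0$, there is $\kappa>0$ with the following property. If the analytical pencil $P_a$ and the data $D$ are sufficiently close to $P_0$ and $D_0$, then the solution $P^*$ of the problem (2) is a model, and

$$\|P^*-P_0\|_{\mathrm F}\le\|P_a-P_0\|_{\mathrm F}+\kappa\|D-D_0\|_{\mathrm F} \tag{3}$$

**Proof** By Lemma 1, $L_{D_0}$ is surjective, and it remains so when modes are deleted. The orthogonal projector $\Pi_D=I-L_D^*(L_DL_D^*)^{-1}L_D$ onto $\ker L_D$ is thus smooth near $D_0$. Since $\Pi_{D_0}P_0=P_0$, the pencil $\Pi_DP_a$ satisfies the bound (3). It is a model when the errors are small, and then it solves the problem (2). ∎

### 1.2 Attainable data

Data are called *attainable for $G$* if they are a limit of data occurring in $\mathcal E(G)$. Three facts will be used.

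(1) Attainable data satisfy $\operatorname{rank}L_D\le\rho(G)$.

(2) Eigenpairs belonging to $m$ distinct simple roots of a nonzero determinant $\det P(\lambda)$ are attainable, since simple eigenpairs vary continuously with $P$.

(3) By Lemma 1, a polynomial in $D$ that is nonzero at some attainable data is nonzero on a dense open subset of $\mathcal E(G)$.

The next lemma describes the attachment of a very light degree of freedom.

**Lemma 3** Let $j\in V$, and let $D$ be attainable for $G-j$. Let $t\notin\{\lambda_1,\dots,\lambda_m\}$, and let $c_i$, $i\in N(j)$, be polynomials of degree at most one. Appending the row

$$\xi_j=\sum_{i\in N(j)}\xi_i\,c_i(\Lambda)(\Lambda-tI)^{-1}$$

gives attainable data for $G$.

**Proof** By continuity, assume that $(P,D)\in\mathcal E(G-j)$. Let $c$ be the column of the $c_i$, with zeros outside $N(j)$, and consider

$$\begin{pmatrix}P(\lambda)&-\varepsilon c(\lambda)\\-\varepsilon c(\lambda)^{\mathrm T}&\varepsilon(\lambda-t)\end{pmatrix}\in\mathcal P(G)$$

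Dividing the last row by $\varepsilon\ne0$ does not change the eigenvalues or right eigenvectors. As $\varepsilon\to0$, the resulting pencil tends to a block triangular one. For this limit, the $\lambda_l$ are simple eigenvalues and the extended columns are their eigenvectors. Continuity of simple eigenpairs proves the claim. ∎

## 2 Thresholds for General Sparsity Patterns

Let $t_1,\dots,t_n,\lambda_1,\dots,\lambda_m$ be distinct. The data with $x_{il}=1/(\lambda_l-t_i)$ are called *Cauchy data*. For $P\in\mathcal P(G)$, put

$$q_i(\lambda)=\prod_{j\in N[i]}(\lambda-t_j),\qquad \varphi_i(\lambda)=q_i(\lambda)\sum_{j\in N[i]}\frac{p_{ij}(\lambda)}{\lambda-t_j}$$

Then $\varphi_i$ is a polynomial of degree at most $d_i+1$, and

$$\varphi_i(t_j)=p_{ij}(t_j)\,q_i'(t_j)\qquad j\in N[i] \tag{4}$$

**Lemma 4** The map $P\mapsto(\varphi_1,\dots,\varphi_n)$ is an isomorphism from $\mathcal P(G)$ onto the space of tuples with $\deg\varphi_i\le d_i+1$. For Cauchy data,

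$$\operatorname{rank}L_D=\sum_{i\in V}\min\{m,\ d_i+2\} \tag{5}$$

**Proof** Suppose that all $\varphi_i$ vanish. For an edge $ij$, Eq.(4) and symmetry give $p_{ij}(t_j)=p_{ij}(t_i)=0$. Hence $p_{ij}=0$, and then also $p_{ii}=0$. The map is thus injective, and the two spaces have equal dimensions. The $(i,l)$ entry of $L_D(P)$ is $\varphi_i(\lambda_l)/q_i(\lambda_l)$, so Eq.(5) follows by polynomial interpolation. ∎

**Theorem 1** Let $\lambda_1,\dots,\lambda_m$ be any distinct real numbers.

(1) If $m\ge\Delta+2$, then $L_D$ is injective for almost every $X\in\mathbb R^{n\times m}$. For such $X$, the solution of the problem (2) is $M=K=0$ for all $M_a,K_a$ with pattern $G$.

(2) More generally, let $U\subseteq V$, and suppose that $m\ge d_i+2+|N(i)\setminus U|$ for all $i\in U$. For almost every $X$, the rows indexed by $U$ vanish in every pencil of $\ker L_D$.

**Proof** Part (1) is the case $U=V$ of part (2). The rows of $L_D(P)$ indexed by $U$ depend linearly on the same rows of $P$. It suffices to find one $X$ for which this linear map is injective, since one of its maximal minors is then a nonzero polynomial in $X$.

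Take $x_{jl}=(\lambda_l-t_j)^{-e_j}$, with $e_j=1$ for $j\in U$ and $e_j=2$ otherwise. For $i\in U$, the rational function

$$\sum_{j\in N[i]}p_{ij}(\lambda)(\lambda-t_j)^{-e_j}$$

has a numerator of degree at most $d_i+1+|N(i)\setminus U|<m$. If it vanishes at all $\lambda_l$, it vanishes identically, so $(\lambda-t_j)^{e_j}$ divides $p_{ij}$. This gives $p_{ij}=0$ for $j\notin U$. For $j\in U\setminus\{i\}$, symmetry gives the two roots $t_i,t_j$, so again $p_{ij}=0$. Finally $p_{ii}=0$. ∎

**Remark 1** Let $g$ be the generic completion rank of $G$. Merging the eigenvalues into two groups of size $g$ shows that $2g$ generic modes force $M=K=0$. Since $g\ge2$ and $X^{\mathrm T}KX$ is symmetric, the system $KX=0$ with $g$ columns has rank less than $gn$. On every regular graph this gives $2g>\Delta+2$, so Theorem 1 is stronger than the bound obtained in this way.

To study exact data, we show that Cauchy data are attainable when $m\le\Delta+1$. Put $\pi(\lambda)=\prod_{l=1}^m(\lambda-\lambda_l)$. If $d_i=m-1$, Lemma 4 gives a unique pencil $R_i$ with $\varphi_i=\pi$ and $\varphi_j=0$ for $j\ne i$. By Eq.(4) and the equations $\varphi_j=0$, its only nonzero entries besides $p_{ii}$ are

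$$p_{ij}=p_{ji}=\gamma_{ij}(\lambda-t_i),\quad p_{jj}=-\gamma_{ij}(\lambda-t_j),\quad \gamma_{ij}=\frac{\pi(t_j)}{(t_j-t_i)q_i'(t_j)} \tag{6}$$

for $j\in N(i)$. We call $R_i$ a *star pencil*. It maps the vector $(1/(\lambda-t_j))_j$ to $\pi/q_i$ times the $i$th unit vector. Cramer's rule therefore gives, for its principal block on $N[i]$,

$$\det R_i(\lambda)=\pi(\lambda)\prod_{j\in N(i)}(-\gamma_{ij}) \tag{7}$$

**Theorem 2** If $m\le\min\{\delta+2,\ \Delta+1\}$, then $\rho(G)=mn$. Hence $G$ absorbs $m$ modes, with the error bound (3).

**Proof** Since $m\le\Delta+1$, $G$ contains a star with $m$ vertices. By Eq.(7), applied to this star, Cauchy data are attainable on its vertex set. Add the other vertices one at a time, each new vertex $j$ being adjacent to an earlier vertex $i$. Its Cauchy row is

$$\xi_j=\xi_i(\Lambda-t_iI)(\Lambda-t_jI)^{-1} \tag{8}$$

By Lemma 3, Cauchy data are attainable for $G$. Since $m\le\delta+2$, their rank (5) is $mn$. Now apply Lemma 2. ∎

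Exact data always lie in the exceptional set of Theorem 1(1), so identification requires a separate argument.

**Theorem 3** If $\Delta+2\le m\le n$, then $G$ is identified by $m$ modes.

**Proof** It suffices to take $m=\Delta+2$ and, by Lemma 1, to prove $\rho(G)\ge\dim\mathcal P(G)-1$. We combine $m-1$ Cauchy modes with one mode concentrated at a single vertex.

In this proof $\pi=\prod_{l=1}^{m-1}(\lambda-\lambda_l)$, so the star pencils $R_i$ are defined for $i\in J=\{i:d_i=\Delta\}$. Choose $v\in J$. Since $G$ is connected and $n\ge\Delta+2$, there are vertices $u\notin N[v]$ and $a\in N(v)\cap N(u)$. Let $C$ be the vertex set of the component of $G-\{a,u\}$ containing $v$.

*Choice of the poles.* For $i\in(J\cap N(a))\setminus N[u]$, define

$$h_i(\lambda)=\frac{\pi(\lambda)(\lambda-t_a)}{\gamma_{ia}\,q_i(\lambda)(\lambda-t_i)}$$

By Eq.(6),

$$h_i(t_u)=\frac{\pi(t_u)}{\pi(t_a)}\,\sigma_i^2\prod_{j\in N(i)\setminus\{a\}}\sigma_j,\qquad \sigma_j=\frac{t_a-t_j}{t_u-t_j}$$

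For fixed $t_a,t_u$, the $\sigma_j$ vary independently. These monomials are nonconstant and pairwise different, because the squared variable identifies $i$. We may therefore choose the $t_j$ so that

$$h_v(t_u)\ne1,\qquad h_i(t_u)\ne h_v(t_u)\quad(i\ne v) \tag{9}$$

*Construction of attainable data.* Define $y(\lambda)$ by

$$y_j(\lambda)=\frac1{\lambda-t_j}\quad(j\in C),\qquad y_j(\lambda)=\frac{1-h_v(\lambda)}{\lambda-t_j}\quad(j\notin C)$$

On the $m$ vertices $W=N[v]\cup\{u\}$, let $P_\varepsilon$ be $R_v$ with the additional entries $p_{uu}=\varepsilon(\lambda-t_u)$ and $p_{au}=p_{ua}=-\varepsilon(\lambda-t_a)$. By Eq.(6) and the definition of $h_v$, every row except row $a$ annihilates $y(\lambda)|_W$. Row $a$ does so when

$$\gamma_{va}(\lambda-t_u)h_v(\lambda)=\varepsilon(\lambda-t_a)(1-h_v(\lambda)) \tag{10}$$

At $\varepsilon=0$, Eq.(10) has the simple roots $\lambda_1,\dots,\lambda_{m-1},t_u$. For small $\varepsilon\ne0$ it has distinct roots $\mu_1,\dots,\mu_m$ near them, and $\mu_m\ne t_u$ by Eq.(9). By Eq.(7), $\varepsilon^{-1}\det P_\varepsilon$ tends to a nonzero multiple of $(\lambda-t_u)\pi$. Thus $P_\varepsilon$ is a regular pencil of order $m$, and the $\mu_l$ are its simple eigenvalues.

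The remaining vertices of $C$ can be reached from $v$ within $C$. The other remaining vertices can be reached from $a$ or $u$ without entering $C$. Along these paths the rows of $[y(\mu_1),\dots,y(\mu_m)]$ obey Eq.(8), with the $\mu_l$ as eigenvalues. By Lemma 3, the data $D_\varepsilon$ formed by the pairs $(\mu_l,y(\mu_l))$ are attainable for $G$.

*Passage to the limit.* As $\varepsilon\to0$, the first $m-1$ modes tend to Cauchy data. All entries of the last mode converge, except that $y_u(\mu_m)\to\infty$. Divide the entries $(i,m)$, $i\in N[u]$, of $L_{D_\varepsilon}(P)$ by $y_u(\mu_m)$. The resulting operators converge to an operator $L_0$ of rank at most $\rho(G)$.

Let $P\in\ker L_0$. By Lemma 4, the first $m-1$ columns give $P=\sum_{i\in J}c_iR_i$. Put $c_i=0$ for $i\notin J$, so that $\varphi_i=c_i\pi$ for all $i$. The last column gives

$$p_{iu}(t_u)=0\quad(i\in N[u]),\qquad \sum_{j\in N[i]}p_{ij}(t_u)y_j(t_u)=0\quad(i\notin N[u])$$

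By Eq.(4), $c_i=0$ on $N[u]$. In particular, $c_a=0$.

Now let $i\in J\setminus N[u]$. If $N[i]$ lies inside $C$ or is disjoint from $C$, the sum above is a nonzero multiple of $\varphi_i(t_u)$, so $c_i=0$. Otherwise $N[i]\setminus C=\{a\}$, because $N[i]\setminus\{a\}$ is connected in $G-\{a,u\}$. Since $c_a=0$, we have $p_{ia}=c_i\gamma_{ia}(\lambda-t_i)$, and the equation becomes

$$c_i\,\frac{\pi(t_u)}{q_i(t_u)}\left(1-\frac{h_v(t_u)}{h_i(t_u)}\right)=0$$

By Eq.(9), $c_i=0$ unless $i=v$. Hence $\dim\ker L_0\le1$. ∎

Theorems 1–3 settle both questions for regular patterns.

**Corollary 1** Suppose that every row of the connected pattern $G$ has $w$ nonzero entries.

(1) If $m\le w$, then $G$ absorbs $m$ modes. The exact data of almost every model are shared by a family of models of dimension $n(w+1-m)$.

(2) If $w<m\le n$, then $G$ is identified by $m$ modes. For distinct frequencies, almost every perturbation of the mode shapes makes the solution of the problem (2) zero.

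## 3 Thresholds for Meshes with Boundary

Let $H$ be the node graph of a mesh, two nodes being adjacent when they belong to a common element. Each node carries $b$ degrees of freedom. Two degrees of freedom are adjacent in $G$ when their nodes are equal or adjacent.

If some node has only $k$ neighbors, apply Theorem 1(2) to its degrees of freedom. For $m>(2k+1)b$ and almost every $X$, that node loses all its mass and stiffness. Hence

$$G\text{ does not absorb more than }(2k+1)b\text{ modes} \tag{11}$$

We shall show that two classes of large meshes attain this bound. In Lemmas 5–7, fix $k\ge1$ and $m=(2k+1)b$.

A *motion* of $D$ is a matrix $Y\in\mathbb C^{n\times m}$ with $\mathrm{tr}(Y^{\mathrm T}L_D(P))=0$ for all $P\in\mathcal P(G)$. In terms of its rows $\eta_i$, this means

$$\eta_i\Lambda^e\xi_j^{\mathrm T}+\eta_j\Lambda^e\xi_i^{\mathrm T}=0\qquad e=0,1,\quad j\in N[i] \tag{12}$$

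Put $f(H)=mn-\rho(G)$. This is the least dimension of the space of motions over all attainable data.

For a set $S$ of nodes, let $E_S$ be the span of the vectors $\xi_i,\xi_i\Lambda$, where $i$ runs over the degrees of freedom of $S$. Let $X_\nu,Y_\nu$ be the blocks of rows at a node $\nu$. If $S$ consists of $k$ neighbors of $\nu$, we say that $D$ *braces $\nu$ on $S$* when two conditions hold:

(1) The $2kb$ generators of $E_S$ and the $b$ rows of $X_\nu$ form a basis of $\mathbb C^m$.

(2) The $b\times b$ matrix $T$ defined by $X_\nu\Lambda\equiv TX_\nu\pmod{E_S}$ has distinct eigenvalues.

Together these conditions amount to the nonvanishing of a polynomial in $D$.

**Lemma 5** If $D$ braces $\nu$ on $S$, every motion vanishing on $S$ vanishes on $\nu$.

**Proof** By Eq.(12), the rows of $Y_\nu$ annihilate $E_S$, and both $F=Y_\nu X_\nu^{\mathrm T}$ and $Y_\nu\Lambda X_\nu^{\mathrm T}=FT^{\mathrm T}$ are skew-symmetric. Write $T=Z\Theta Z^{-1}$ with $\Theta=\mathrm{diag}(\theta_i)$. Then $F'=Z^{-1}FZ^{-\mathrm T}$ and $F'\Theta$ are skew-symmetric, so $F'_{ij}(\theta_i-\theta_j)=0$. Hence $F=0$, and the rows of $Y_\nu$ annihilate a basis. ∎

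**Lemma 6** Let $H$ be $k$-connected, with at least $2k+1$ nodes. There are data in $\mathcal E(G)$ with all of the following properties:

(1) $\operatorname{rank}L_D=\rho(G)$, and $X$ has no zero entry;

(2) $\dim E_S=2kb$ for every set $S$ of $k$ nodes;

(3) every node is braced on every set of $k$ of its neighbors.

We call such data *general*.

**Proof** By Section 1.2, it suffices to realize each condition separately with attainable data.

Consider disjoint paths in $G$, each with at most three vertices and with $m$ vertices in total. Give each path as many modes as it has vertices, of Cauchy form on that path and zero elsewhere. Keep all $\lambda_l,t_i$ distinct. Each path is a star, so these data are attainable by Eq.(7): use the direct sum of the star pencils, with $p_{jj}=1$ at the unused vertices. Paths with one vertex show that any specified entry of $X$ can be nonzero.

If a node set $Q$ and its complement both have at least $k$ nodes, there are $k$ disjoint edges between them. Indeed, by König's theorem[16], a largest matching and a smallest vertex cover of a bipartite graph have the same size. A cover of the edges between the two sets by fewer than $k$ nodes would disconnect $H$.

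For (2), take $Q=S$. The $k$ edges give $kb$ disjoint edges of $G$, and we add $b$ single vertices. For $i$ in $S$, the vectors $\xi_i,\xi_i\Lambda$ span the two coordinates belonging to its edge.

For (3), take $Q=S\cup\{\nu\}$. The $k$ edges cover all but one node of $Q$. If that node is $\nu$, join it to a node of $S$; otherwise join it to $\nu$. We obtain $k-1$ edges and one three-node path containing $\nu$. They are disjoint, and each contains exactly one node of $S$. Take $b$ disjoint copies of them in $G$.

On a three-vertex copy, let $i$ belong to $S$ and $j$ to $\nu$. The functions $1$, $1/(\lambda-t_i)$, $1/(\lambda-t_j)$ are independent on three points, so $\xi_i,\xi_i\Lambda,\xi_j$ span the three coordinates of that copy. Moreover, $\xi_j(\Lambda-t_jI)=\xi_i(\Lambda-t_iI)\in E_S$. Hence $T=\mathrm{diag}(t_j)$, and $\nu$ is braced on $S$. ∎

**Lemma 7** Let $H$ be as in Lemma 6, with general data $D$. Form $H'$ by adding a node $\nu$ whose neighbors include a set $S$ of $k$ nodes. Then $H'$ is $k$-connected and $f(H')\le f(H)$. The inequality is strict if some motion of $D$ does not vanish on $S$.

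**Proof** Removing fewer than $k$ nodes leaves the rest of $H$ connected and leaves a node of $S$, so $H'$ is $k$-connected. For each degree of freedom $j$ of $\nu$, append the row

$$\xi_j=\sum_{i\text{ in }S}\xi_i\,c_{ij}(\Lambda)(\Lambda-t_jI)^{-1}\qquad \deg c_{ij}\le1 \tag{13}$$

By Lemma 3, the extended data are attainable. Regard the $t_j$ and the coefficients of the $c_{ij}$ as parameters.

Fix $i$ in $S$. Since $\xi_i$ has no zero entry and Cauchy matrices are nonsingular, the vectors $\xi_i(\Lambda-tI)^{-1}$ for $m$ distinct values of $t$ form a basis. Some $b$ of them complete a basis of $E_S$ to one of $\mathbb C^m$. Taking them as the new rows braces $\nu$ on $S$, with $T=\mathrm{diag}(t_j)$. Hence bracing holds on a dense open set of parameters. On this set, restriction of motions from $H'$ to $H$ is injective by Lemma 5. This proves $f(H')\le f(H)$.

Let $Y=(y_{il})$ be a motion of $D$ with $\eta_{i_0}\ne0$ for some $i_0$ in $S$. If $Y$ extends to $H'$, Eqs.(12) and (13) give, for $j$ in $\nu$,

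$$\sum_{i\text{ in }S}\eta_i\,c_{ij}(\Lambda)\xi_j^{\mathrm T}=-\eta_j(\Lambda-t_jI)\xi_j^{\mathrm T}=0$$

The left side is a rational function of the parameters. When $c_{i_0j}=1$ and the other $c_{ij}$ vanish, it equals

$$\sum_{l=1}^m\frac{y_{i_0l}\,x_{i_0l}}{\lambda_l-t_j}$$

which is not identically zero. We can therefore choose parameters for which bracing holds and $Y$ does not extend. The restriction map is then injective and not surjective. ∎

**Theorem 4** Consider a mesh of $r$-dimensional simplices with nodes at their vertices. Suppose that any two elements are linked by a chain of elements in which consecutive ones share a facet. Put $m_0=(2r+1)b$. If there are at least $m_0^2+2r+1$ nodes, then $G$ absorbs $m_0$ modes. If some node belongs to only one element, $G$ absorbs no more.

**Proof** Take $k=r$ and $m=m_0$. Order the elements so that each one after the first shares a facet with an earlier one. Each of these introduces at most one new node, which is adjacent to the $r$ nodes $S$ of the shared facet. The successive induced node graphs are thus $r$-connected. When there are $2r+1$ nodes, $f\le m_0^2$.

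At this and every later stage, a motion of general data that vanishes on $S$ vanishes on all earlier elements. This follows by applying Lemma 5 across successive facets. Hence, while $f>0$, each new node decreases $f$ by Lemma 7. Once $f=0$, it stays zero. Lemma 2 proves absorption, and Eq.(11) proves the last statement. ∎

A *rectangular mesh* has the nodes $\prod_{s=1}^r\{1,\dots,n_s\}$. Two nodes are adjacent when each coordinate differs by at most one. The cases $r=1,2,3$ describe two-node, four-node and eight-node elements.

**Lemma 8** The rectangular mesh with all $n_s=3$ is $(2^r-1)$-connected.

**Proof** Let $A,B$ be disjoint nonempty node sets with no edge between them. We show by induction that at least $2^r-1$ nodes lie outside $A\cup B$. This is clear for $r=1$. For $r>1$, split the mesh into three layers. If no union of two consecutive layers meets both sets, the middle layer misses $A\cup B$, and it has $3^{r-1}\ge2^r-1$ nodes.

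Otherwise, suppose that the first two layers together meet both sets. Project these parts of $A,B$ onto one layer. The projections $A',B'$ are disjoint and have no edge between them. By induction, the two layers contain at least $2(2^{r-1}-1)$ nodes over positions outside $A'\cup B'$.

One more node is needed. If the third layer does not supply it, then that layer, being connected, lies wholly in one set, say $A$. The middle layer then misses $B$, and its node over any position of $B'$ lies in neither set. ∎

**Theorem 5** Consider a rectangular mesh with all $n_s\ge3$, and put $m_0=(2^{r+1}-1)b$. Let $m\le n$.

(1) If $\sum_s(n_s-3)\ge3^rbm_0$, then $G$ absorbs $m$ modes if and only if $m\le m_0$.

(2) If every $n_s>3^rrb$, then $G$ is identified by $m$ modes if and only if $m\ge3^rb+1$.

**Proof** (1) A corner has $k=2^r-1$ neighbors, so necessity follows from Eq.(11). For sufficiency take $m=m_0=(2k+1)b$.

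Let $A,B$ be consecutive layers of a rectangular mesh whose sides have at least three nodes. Order the nodes of $B$ by the number $j$ of their $r-1$ coordinates within the layer that take an extreme value, starting with $j=0$. Such a node has $2^j3^{r-1-j}$ neighbors in $A$. It also has at least $2^j-1$ earlier neighbors in $B$, obtained by moving extreme coordinates inward. Since $3^e+1\ge2^{e+1}$ for all integers $e\ge0$,

$$2^j3^{r-1-j}+2^j-1\ge k \tag{14}$$

Start from the mesh of Lemma 8. It has $3^r\ge2k+1$ nodes and $f\le3^rbm_0$. Enlarge it one layer at a time. By Eq.(14), Lemma 7 applies to each added node.

Suppose that $f>0$ before a layer is added, and take a nonzero motion of general data. It cannot vanish on the outer layer $A$ that is about to be covered, since Lemma 5 and Eq.(14) would then make it vanish layer by layer. Choose a node of $A$ where it is nonzero. This node is adjacent to a new node $\nu$ with $j=0$, which has at least $k$ neighbors in $A$. Add $\nu$ first, with the chosen node in $S$. By Lemma 7, $f$ decreases. After $\sum_s(n_s-3)$ layers we have $f=0$, and Lemma 2 applies.

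(2) Here $\Delta+1=3^rb$, so sufficiency is Theorem 3. If $m\le3^rb$, then

$$\dim\ker L_D\ge b^2\prod_s(3n_s-2)+n-3^rbn\ge n\Big(1-2\cdot3^{r-1}b\sum_s\frac1{n_s}\Big)>\frac n3>1$$

so $G$ is not identified. ∎

## 4 Examples

The following examples are derived analytically.

**Example 1** Table 1 collects the values given by Corollary 1 and Theorem 5. Periodic meshes have at least four nodes in each direction, and the other meshes satisfy the size conditions of Theorem 5. From the number in the last column onward, almost all mode shapes give $M=K=0$.

**Table 1 Thresholds with $b$ fully coupled degrees of freedom per node**

| Mesh | Most modes absorbed | Fewest modes that identify |
|---|---|---|
| Chain or ring of two-node elements | $3b$ | $3b+1$ |
| Periodic mesh of four-node elements | $9b$ | $9b+1$ |
| Rectangle of four-node elements | $7b$ | $9b+1$ |
| Periodic mesh of eight-node elements | $27b$ | $27b+1$ |
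| Box of eight-node elements | $15b$ | $27b+1$ |

For instance, the pattern of a long beam with a deflection and a rotation at each node absorbs six modes. A seventh inexact mode almost always makes both updated matrices zero.

**Example 2** The threshold of Theorem 1 is the number at which the equations first match the unknowns on a regular graph, but such a count is not valid in general. Let $G$ be complete bipartite with parts $A,B$ of sizes 5 and 10, and let $m=9$. Every subgraph has average degree at most $20/3<7$, so every subgraph has fewer unknowns than equations.

Nevertheless, for any data there is a nonzero $c\in\mathbb R^{10}$ with $c^{\mathrm T}X_B=0$. There is also a nonzero vector $p(\lambda)$ of five linear polynomials with $p(\lambda_l)^{\mathrm T}(x_l)_A=0$ for $l=1,\dots,9$. Then

$$\begin{pmatrix}0&p(\lambda)c^{\mathrm T}\\ c\,p(\lambda)^{\mathrm T}&0\end{pmatrix}\in\ker L_D$$

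Thus $L_D$ is never injective, and nine modes never determine a model up to scale.

**Example 3** Theorem 1 remains valid when further entries are required to vanish, as with lumped masses, but it need not be sharp. The first test of Ref.[4] has diagonal $M$, tridiagonal $K$, $n=5$ and three exact eigenpairs. For almost every perturbation of $X$, the vectors $\xi_i,\xi_i\Lambda,\xi_{i+1}$ are independent for $i\le4$, and so are $\xi_5,\xi_5\Lambda$. Reading Eq.(1) row by row then gives $M=K=0$. Hence the recovery in that test relies on the special form of the exact data.

## 5 Conclusions

For a connected pattern shared by the mass and stiffness matrices, one more mode than the largest number of nonzero entries in a row determines almost every model up to scale. With the same number of modes, almost every error in the mode shapes reduces the feasible region of the problem (2) to the origin. On regular patterns and on large rectangular meshes, no number of modes both identifies the model and has its errors absorbed. In these cases, identification from inexact modes requires Eq.(1) to be relaxed, whichever algorithm is used.

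The absorption and identification results concern almost every pencil with the given pattern, and a particular assembled model may be exceptional. Theorem 1 needs no such assumption on the model. The mesh sizes in Theorems 4 and 5 have not been optimized. For rectangular meshes with $(2^{r+1}-1)b<m\le3^rb$, we have shown that the corner nodes almost always lose their mass and stiffness, but have not determined which part of the interior can survive. Exact thresholds for arbitrary irregular patterns, lumped masses and damped systems are not settled here.
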